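# Bounding Multi-dimensional Entropy by Random Projections: A Sharp Entropy Power Inequality for Dependent Sources in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The separation theorem behind Auto-Regressive Independent Process Analysis (AR-IPA) assumes a lower bound on the entropy of a mixture in terms of one-dimensional entropies. We ask which bounds of this kind hold for *every* source when the other part of the mixture is Gaussian. Let $e\in\mathbb R^d$ be white, let $g$ be an independent standard Gaussian vector, and let $H_k(e)$ be the mean entropy of the $k$-dimensional projections of $e$. For $0<t<1$ we prove that

$$H\big(\sqrt t\,e+\sqrt{1-t}\,g\big)\ \ge\ t\,\tfrac dk\,H_k(e)+(1-t)\,H(g)$$

holds for all such $e$ if and only if $t\le k/d$. In this range it strengthens the Shannon–Stam inequality with a Gaussian summand. We also prove an anisotropic version. It implies that two output groups of total dimension at most $d$ cannot lower their summed entropy by drawing on a Gaussian background.

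**Key words** Independent Process Analysis, entropy power inequality, random projections, subharmonic functions

## Originality and Contribution

Entropies of projections bound a joint entropy from above. We show that they also bound it from below once enough Gaussian noise is present, and we find the exact noise level at which the bound takes the form of the entropy power inequality. The source only has to be white. The main tool is that negentropy is a subharmonic function of the signal covariance on certain discs of constant trace.

## 1 Introduction

Szabó, Póczos and Lőrincz [1] identify hidden independent auto-regressive (AR) processes without estimating multi-dimensional entropies. Their guarantee requires each driving noise $u\in\mathbb R^d$ to satisfy

$$H\Big(\sum_i w_iu_i\Big)\ge\sum_i w_i^2H(u_i)\qquad(\|w\|=1).\tag{1}$$

They verify (1) for spherical sources and, in a suitable basis, for planar sources invariant under rotation by 90°; see also [2]. They also point out that $d$-dimensional entropies may be unavoidable for dependent variables in which any $d-1$ coordinates are independent.

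This suggests a question. *Does every source obey some inequality like (1), with low-dimensional entropies on the right and perhaps even a $d$-dimensional entropy on the left?* We answer it for mixtures of an arbitrary source with Gaussian noise, using randomly rotated projections in place of the coordinates.

Earlier entropy power inequalities for dependent variables restrict the dependence [3], assume sign symmetry [4], or carry a correction term [5]. The Shannon–Stam inequality [6] needs no such assumption, but it involves the full entropy $H(e)$.

The closest result that we know is Samorodnitsky's comparison of noise with random erasures on the Boolean cube [7], extended in [8]. Its Gaussian counterpart follows by applying the conditional Shannon–Stam inequality to one coordinate at a time. It retains a binomial number of coordinates, so it still involves $H(e)$. Our inequality retains a *fixed* number of dimensions, which is impossible with coordinate projections (Section 4.2). The quantity $H_1$ is the sliced entropy of [9].

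For separation from a Gaussian background, [10] treats simultaneous extraction of independent signal coordinates by cumulants. Dependent coordinates are allowed in [11], where entropy is optimized one direction at a time. We treat two simultaneous groups with arbitrary dependence.

Our proof borrows two ingredients. One is the second derivative of entropy under Gaussian noise, due to Costa [12] and, in matrix form, to Payaró and Palomar [13]. The other is the idea of rounding two fractional numbers at a time while keeping their sum [14, 15]. To our knowledge, the subharmonicity that connects them and the resulting inequalities are new.

Section 2 fixes the model and Section 3 states the results. Section 4 gives examples, including those that prove sharpness. Sections 5 and 6 discuss the scope and conclude. The remaining proofs are in the Appendix.

## 2 The Model

### 2.1 AR-IPA with a Gaussian Component

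In AR-IPA one observes an invertible mixture of independent processes $s^m(\tau+1)=F^ms^m(\tau)+e^m(\tau)$. One of the driving noises may be Gaussian. The whitened innovation of the observation is an orthogonal mixture of the whitened driving noises [1].

We write $g$ for the Gaussian noise and $e\in\mathbb R^d$, $d\ge2$, for the concatenation of the others. Throughout, $e$ is *white*: $Ee=0$ and $Eee^T=I$. It need not have a density. The vector $g$ is standard Gaussian, independent of $e$, and has the dimension required by the context.

### 2.2 Negentropies

Put $h_G=\frac12\ln(2\pi\mathrm e)$. The negentropy of a white vector $y\in\mathbb R^n$ is

$$N(y)=nh_G-H(y)\in[0,\infty].$$

It equals the relative entropy of $y$ with respect to the standard Gaussian law. For a symmetric matrix $0\preceq\Sigma\preceq I$ define

$$y_\Sigma=\Sigma^{1/2}e+(I-\Sigma)^{1/2}g,\qquad \Phi(\Sigma)=dh_G-H(y_\Sigma).\tag{2}$$

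If $\Pi$ is an orthogonal projector, then $\Phi(\Pi)$ is the negentropy of the projection of $e$ onto the range of $\Pi$. Its mean over uniformly distributed projectors of rank $k$ is

$$N_k(e)=kh_G-H_k(e).$$

## 3 The Projection Theorem and Its Consequences

### 3.1 The Projection Theorem

**Theorem 1** *Let $0\preceq\Sigma\preceq I$ have integer trace $k$. There is a random orthogonal projector $\Pi$ of rank $k$, whose law depends only on $\Sigma$, such that $E\Pi=\Sigma$ and, for every white $e$,*

$$\Phi(\Sigma)\le E\,\Phi(\Pi),\qquad \Phi(I-\Sigma)\le E\,\Phi(I-\Pi).\tag{3}$$

The proof is in Appendix A.

**Note 1** Data processing bounds $\Phi(\Sigma)$ by a projection whose dimension is the *rank* of $\Sigma$. Theorem 1 replaces the rank by the *trace*.

### 3.2 A Sharp Entropy Power Inequality

**Theorem 2**

*(a) For $1\le k<d$ and every white $e$,*

$$N\Big(\sqrt{k/d}\;e+\sqrt{1-k/d}\;g\Big)\le N_k(e),\tag{4}$$

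*with equality only for Gaussian $e$.*

*(b) Let $0<t<1$ and $c_1,\dots,c_d\ge0$. The inequality*

$$N\big(\sqrt t\,e+\sqrt{1-t}\,g\big)\le\sum_{k=1}^dc_kN_k(e)\tag{5}$$

*can hold for all white $e$ only if $\sum kc_k\ge td$. When $\sum kc_k=td$, it holds for all white $e$ if and only if $\sum c_k\le1$.*

The proof is in Appendix B.1. A single nonzero weight $c_k=td/k$ gives the statement in the abstract.

**Note 2** Han's inequality [6], applied in a random basis, gives $N_k(e)\le\frac kdN(e)$. Hence, for $t\le k/d$,

$$N\big(\sqrt t\,e+\sqrt{1-t}\,g\big)\le\frac{td}{k}N_k(e)\le tN(e).$$

The two outer terms form the Shannon–Stam inequality. The erasure bound of Section 1 is (5) with binomial weights.

### 3.3 Planar Sources

Let $d=2$, identify $\mathbb R^2$ with $\mathbb C$, and put $u_\theta=e_1\cos\theta+e_2\sin\theta$. For $|\zeta|<1$ consider the Poisson probability density

$$P_\zeta(\theta)=\frac{1-|\zeta|^2}{\pi\,|\exp(2i\theta)-\zeta|^2},\qquad 0\le\theta<\pi.$$

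The following counterpart of (1) requires no symmetry.

**Theorem 3** *Let $a,\zeta\in\mathbb C$ with $|a|\le1$ and $|\zeta|<1$. The inequality*

$$H\Big(\langle a,e\rangle+\sqrt{1-|a|^2}\,g\Big)\ge\int_0^\pi H(u_\theta)P_\zeta(\theta)\,d\theta\tag{6}$$

*holds for every white planar $e$ if and only if $|\zeta-a^2|\le1-|a|^2$.*

Here $\langle a,e\rangle$ is the real scalar product and $a^2$ is the complex square. The proof is in Appendix B.2.

### 3.4 Separation from the Gaussian Process

Fix $k_1,k_2\ge1$ with $k_1+k_2\le d$. These numbers need not match the dimensions of any hidden process. Let $W=[A,B]$ have $k_1+k_2$ orthonormal rows, and split the output $Ae+Bg$ into groups $y^1\in\mathbb R^{k_1}$ and $y^2\in\mathbb R^{k_2}$. The Independent Subspace Analysis cost of these groups is

$$J(W)=H(y^1)+H(y^2).$$

Let $J^*$ be its infimum over the matrices with $B=0$.

**Theorem 4** *For every white $e$ and every $W$, we have $J(W)\ge J^*$. If $J^*>-\infty$ and no one-dimensional projection of $e$ is Gaussian, then $J(W)>J^*$ whenever $B\ne0$.*

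The proof is in Appendix B.3.

**Note 3** Take one planar process that meets the two additional assumptions, and a Gaussian process of any dimension. With $k_1=k_2=1$, the rows of every global minimizer span the planar subspace. Completing them to an orthonormal basis separates the processes and makes the predictive matrix block-diagonal. Neither (1) nor any rotational invariance is needed.

## 4 Illustrations

### 4.1 A Singular Source

Let $e$ be uniform on the circle of radius $\sqrt2$. Then $H(e)=-\infty$, so the Shannon–Stam and erasure bounds are void. Every projection has an arcsine law with entropy $\ln(\pi/\sqrt2)$. Thus (4) gives

$$H\big((e+g)/\sqrt2\big)\ge h_G+\ln(\pi/\sqrt2).$$

### 4.2 An All-(d−1)-Independent Source

For $d\ge3$, condition a standard Gaussian vector on the product of its coordinates being positive. The result $e$ is white, and any $d-1$ of its coordinates are independent standard Gaussians. Still, $\Phi(tI)>0$ for every $t>0$. So (4) becomes false, for every $k<d$, if the average is taken over coordinate projections only.

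### 4.3 Rare Spikes

Fix a unit vector $v$, take a small $\varepsilon>0$, and put $\delta=\sqrt\varepsilon$. Let $b=\pm1$ with probability $\varepsilon/2$ each, and $b=0$ otherwise. Set

$$e=\varepsilon^{-1/4}b\,v+g',$$

where $g'$ is an independent centered Gaussian with covariance $I-\delta vv^T$. This source is white.

Write $x=v^T\Sigma v$. Given $b$, the vector $y_\Sigma$ is Gaussian and its covariance has determinant $1-\delta x$. Therefore

$$\Phi(\Sigma)=-\tfrac12\ln(1-\delta x)-I(b;y_\Sigma).$$

The mutual information lies between $0$ and $H(b)\sim\varepsilon\ln(1/\varepsilon)$. If $x>0$, then $b$ can be read from $y_\Sigma$ with error probability at most $2\exp(-x\varepsilon^{-1/2}/8)$. Fano's inequality then gives $H(b\mid y_\Sigma)=o(\varepsilon)$. Since $\delta^2=\varepsilon$, we obtain

$$\Phi(\Sigma)=\tfrac\delta2\,v^T\Sigma v-(1+o(1))\,\varepsilon\ln(1/\varepsilon).\tag{7}$$

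The $o(1)$ term is bounded uniformly in $\Sigma$, and it tends to zero for each $\Sigma$ with $v^T\Sigma v>0$.

### 4.4 Harmonic Perturbations

In the plane, the threshold $t=1/2$ cannot be passed at any cost in the constant.

**Proposition 1** *If $d=2$ and $1/2<t<1$, no constant $C$ makes $\Phi(tI)\le C\,N_1(e)$ true for all white $e$.*

*Proof* Let $\gamma$ be the standard Gaussian law. Let $\psi$ be bounded and orthogonal in $L^2(\gamma)$ to all polynomials of degree at most 2. For small $\varepsilon$ the law $(1+\varepsilon\psi)\gamma$ is white. Taylor expansion gives, uniformly in $\Sigma$,

$$\Phi(\Sigma)=\tfrac{\varepsilon^2}2\big\|E_\gamma[\psi(e)\mid y_\Sigma]\big\|_2^2+O(\varepsilon^3),$$

where the expectation and the norm are computed for Gaussian $e$.

For $n\ge3$, such functions $\psi$ approximate $\psi_n=\operatorname{Re}(x_1+ix_2)^n$ in $L^2(\gamma)$, and conditional expectation is a contraction. The function $\psi_n$ is a Hermite polynomial of degree $n$. At $\Sigma=tI$ its squared norm above is $t^n2^{n-1}n!$.

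Moreover $E_\gamma[\psi_n\mid u_\theta]=\cos(n\theta)\,\mathrm{He}_n(u_\theta)$, whose squared norm averages to $n!/2$ over $\theta$. So $\Phi(tI)/N_1(e)$ comes arbitrarily close to $(2t)^n$, which is unbounded in $n$. ∎

## 5 Discussion

Section 4.2 agrees with the observation of [1] that subsets of coordinates can miss a dependence entirely. Theorem 2 limits what random directions can miss. Their mean one-dimensional negentropy dominates the full $d$-dimensional negentropy that survives at signal-to-noise ratio $1/(d-1)$, and the constant one is optimal.

The results have three limits.

1. Theorem 4 concerns two output groups and a Gaussian background. It does not address the ICA cost summed over all outputs, or the separation of non-Gaussian sources from each other.
2. For $d\ge3$ and $t>k/d$, we show that the constant $td/k$ fails. We do not determine when a larger constant works.
3. All statements concern exact entropies. Estimation from samples is not analyzed.

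## 6 Conclusions

Every white source obeys a Shannon–Stam inequality with Gaussian noise in which $k$-dimensional projections replace the full entropy, provided that the source has weight at most $k/d$. This range is exact. The anisotropic form gives a counterpart of condition (1) for planar sources in Gaussian noise, and a two-group separation theorem that assumes no symmetry.

## Appendix

## A The Projection Theorem (Proof)

**Lemma 1** *Let $e$ be white.*

*(a) If $AA^T\preceq I$, and $y$ is $Ae$ plus independent centered Gaussian noise of covariance $I-AA^T$, then $N(y)=\Phi(A^TA)$.*

*(b) If $\Sigma,\Sigma'\succeq0$ and $\Sigma+\Sigma'\preceq I$, then $\Phi(\Sigma+\Sigma')\ge\Phi(\Sigma)+\Phi(\Sigma')$. In particular, $\Phi$ is monotone.*

*(c) $\Phi$ is lower semicontinuous. If $\Phi(\Sigma)=0$, then the projection of $e$ onto the range of $\Sigma$ is Gaussian.*

*Proof* (a) By the singular value decomposition, $y$ and $y_{A^TA}$ have the same law up to rotations and additional independent standard Gaussian coordinates. Neither changes $N$.

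(b) Apply (a) to $A=[\Sigma^{1/2};\Sigma'^{1/2}]$ and use the subadditivity of entropy.

(c) Relative entropy is weakly lower semicontinuous. If it vanishes, then $y_\Sigma$ is Gaussian. Dividing characteristic functions shows that $\Sigma^{1/2}e$ is Gaussian. ∎

In the next two proofs we also use definition (2) for vectors that are not white. For an orthonormal pair $v_1,v_2$ and $\zeta\in\mathbb C$, put

$$T(\zeta)=\tfrac12\operatorname{Re}\zeta\,(v_1v_1^T-v_2v_2^T)+\tfrac12\operatorname{Im}\zeta\,(v_1v_2^T+v_2v_1^T).$$

On the plane of $v_1,v_2$ this matrix has eigenvalues $\pm|\zeta|/2$.

**Lemma 2** *Let $e$ be bounded and $0\prec\Sigma\prec I$. Put $S=\Sigma^{-1}$ and $C=S-I$. Let $f$ be the density of $x=e+C^{1/2}g$, and set*

$$L=\nabla^2\ln f(x),\qquad Q=S+SLS.$$

*Then, for every symmetric $T$,*

$$\frac{d^2}{ds^2}\Phi(\Sigma+sT)\Big|_{s=0}=\tfrac12E\operatorname{tr}(QTQT).\tag{8}$$

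*Consequently, the Laplacian in $\zeta$ satisfies*

$$\Delta_\zeta\,\Phi(\Sigma+T(\zeta))\big|_{\zeta=0}=\tfrac18E\big(v_1^TQv_1+v_2^TQv_2\big)^2.\tag{9}$$

*Proof* Formula (8) is a reparametrization of the Hessian in [13]; we derive it for completeness. Since $e$ is bounded, $f$ has Gaussian tails and all derivatives of $\ell=\ln f$ grow at most polynomially. This justifies the differentiations and partial integrations below.

Let $G(C)=H(x)$, and move $C$ in a symmetric, possibly indefinite, direction $K$. Put

$$\mathcal A=\tfrac12\operatorname{tr}(K\nabla^2),\qquad w=\operatorname{tr}(KL),\qquad q=\nabla\ell^TK\nabla\ell.$$

The heat equation gives $\dot f=\mathcal Af$ and $\dot\ell=(w+q)/2$. Hence

$$G'[K]=-\tfrac12E\operatorname{tr}(KL)=\tfrac12\int fq,$$

$$2G''[K,K]=\int f\,\big(\mathcal Aq+\nabla(w+q)^TK\nabla\ell\big).$$

Direct differentiation and partial integration give, respectively,

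$$\mathcal Aq=\operatorname{tr}(KLKL)+\nabla w^TK\nabla\ell,\qquad \int f\,\nabla q^TK\nabla\ell=-2\int f\,\mathcal Aq.$$

Therefore $G''[K,K]=-\frac12E\operatorname{tr}(KLKL)$.

Now $H(y_\Sigma)=\frac12\ln\det\Sigma+G(\Sigma^{-1}-I)$. Along $\Sigma+sT$ we have $C'=-STS$ and $C''=2STSTS$. The chain rule yields

$$\Phi''=\tfrac12\operatorname{tr}(STST)+E\operatorname{tr}(L\,STSTS)+\tfrac12E\operatorname{tr}(L\,STS\,L\,STS),$$

which is the expansion of (8).

Finally, write $Q_{ij}=v_i^TQv_j$. For $T=T(1)$ and $T=T(i)$, the quantity $4\operatorname{tr}(QTQT)$ equals

$$Q_{11}^2+Q_{22}^2-2Q_{12}^2\qquad\text{and}\qquad 2Q_{11}Q_{22}+2Q_{12}^2,$$

respectively. Neither expression has a fixed sign, but their sum is $(Q_{11}+Q_{22})^2$. This proves (9). ∎

**Lemma 3** *For every white $e$, the function $\Phi$ is finite and continuous on $\mathcal S=\{0\preceq\Sigma\prec I\}$. The map $\zeta\mapsto\Phi(\Sigma+T(\zeta))$ is subharmonic on every open set on which its argument stays in $\mathcal S$. The map $t\mapsto\Phi(tI)$ is convex on $[0,1]$.*

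*Proof* Suppose that $e_n\to e$ in $L^2$ and $\Sigma_n\to\Sigma$ in $\mathcal S$. The densities $p_n$ of the corresponding vectors (2) converge pointwise, are uniformly bounded, and have bounded second moments. Distinguishing whether $p_n(y)\ge\exp(-|y|)$ gives

$$|p_n\ln p_n|\le(\mathrm{const}+|y|)\,p_n+\exp(-|y|/2).$$

So the tails of the entropy integrals are uniformly small, and the entropies converge. This proves continuity. It also shows that the truncations $e\,1_{\{|e|\le n\}}$ approximate $\Phi$ uniformly on compact subsets of $\mathcal S$.

For bounded sources and nonsingular matrices, subharmonicity follows from (9). Convexity follows from (8) with $T=I$. Both properties survive locally uniform limits. We may therefore remove the truncation, and reach singular matrices by adding $\eta I$ and letting $\eta\downarrow0$. Convexity extends to $t=1$ by monotonicity. ∎

*Proof of Theorem 1* If $\Sigma$ is a projector, take $\Pi=\Sigma$. Otherwise, since its trace is an integer, $\Sigma$ has at least two eigenvalues $\lambda_1,\lambda_2\in(0,1)$. Let $v_1,v_2$ be corresponding orthonormal eigenvectors, and put

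$$m=\tfrac12(\lambda_1+\lambda_2),\qquad \zeta_0=\lambda_1-\lambda_2,\qquad \rho=2\min(m,1-m).$$

Then $|\zeta_0|<\rho$.

The matrix $\Sigma(\zeta)=\Sigma+T(\zeta-\zeta_0)$ has eigenvalues $m\pm|\zeta|/2$ on the plane of $v_1,v_2$. It agrees with $\Sigma$ on the orthogonal complement. Hence it has trace $k$ and lies between $0$ and $I$ for $|\zeta|\le\rho$. On the circle $|\zeta|=\rho$, it has fewer eigenvalues in $(0,1)$ than $\Sigma$.

Draw $\zeta$ from the Poisson measure of this circle at the point $\zeta_0$, and replace $\Sigma$ by $\Sigma(\zeta)$. This step has two properties.

1. It preserves the mean, because $\Sigma(\zeta)$ is affine in $\zeta$.
2. For each $0<s<1$, it does not decrease the expectation of $\Phi(s\Sigma)$ or of $\Phi(s(I-\Sigma))$. Indeed, by Lemma 3 both functions of $\zeta$ are continuous on the closed disc and subharmonic inside it.

Repeat the step, carrying along the rotated eigenbasis. After at most $d-1$ steps we reach a random projector $\Pi$ of rank $k$ with $E\Pi=\Sigma$. The construction involves neither $e$ nor $s$.

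By property 2 and monotonicity,

$$\Phi(s\Sigma)\le E\,\Phi(s\Pi)\le E\,\Phi(\Pi).$$

The same holds for $I-\Sigma$ and $I-\Pi$. Let $s\uparrow1$ and use lower semicontinuity. ∎

## B Proofs of the Consequences

### B.1 The Entropy Power Inequality

*Inequality (4).* Let $O$ be a Haar distributed orthogonal matrix. Apply Theorem 1 to $O^Te$ for each value of $O$, and average. This gives

$$E_O\,\Phi(O\Sigma O^T)\le N_k(e)\qquad\text{whenever }\operatorname{tr}\Sigma=k.\tag{10}$$

The choice $\Sigma=\frac kdI$ is (4).

*Equality in (4).* Put $t=k/d$ and suppose that $\Phi(tI)=N_k(e)$. On a small disc around $0$, the function

$$\bar\Phi(\zeta)=E_O\,\Phi\big(tI+OT(\zeta)O^T\big)$$

is subharmonic. By (10) it is maximal at $0$, so it is constant.

Under truncation of $e$, the density $f$ of Lemma 2 and its derivatives converge pointwise. By Fatou's lemma, the distributional Laplacian of $\bar\Phi$ is therefore at least the $O$-average of the right side of (9), taken at $tI+OT(\zeta)O^T$ for the pair $Ov_1,Ov_2$.

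Thus, for almost all $(\zeta,O)$, the trace of $Q$ on the plane of $Ov_1,Ov_2$ vanishes identically in $x$. By continuity this also holds at $\zeta=0$, for every plane. There

$$Q=t^{-1}I+t^{-2}\nabla^2\ln f,$$

so $\ln f$ has constant Laplacian.

Every second directional derivative of $\ln f$ is then harmonic. It is also bounded below, because

$$\nabla^2\ln f=-C^{-1}+C^{-1}\operatorname{Cov}(e\mid x)\,C^{-1}.$$

By Liouville's theorem it is constant. So $f$ is Gaussian, and hence so is $e$.

*Sufficiency in (b).* Suppose that $\sum kc_k=td$ and $\sum c_k\le1$. Give the remaining weight to $k=0$, where $\Phi(0)=0$. Convexity (Lemma 3) and (10) yield

$$\Phi(tI)\le\sum_kc_k\,\Phi\big(\tfrac kdI\big)\le\sum_kc_kN_k(e).$$

*Necessity in (b).* Take the source of Section 4.3. For a uniform projector of rank $k\ge1$, the number $v^T\Pi v$ is almost surely positive and has mean $k/d$. By (7) and dominated convergence,

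$$\sum_kc_kN_k(e)-\Phi(tI)=\frac{\sqrt\varepsilon}{2d}\Big(\sum_kkc_k-td\Big)+\Big(1-\sum_kc_k+o(1)\Big)\varepsilon\ln\frac1\varepsilon.$$

For small $\varepsilon$ this is negative if $\sum kc_k<td$. It is also negative if $\sum kc_k=td$ and $\sum c_k>1$. ∎

### B.2 Planar Sources

Form $T(\zeta)$ with the standard basis and put $\Sigma_\zeta=\frac12I+T(\zeta)$. For $\zeta=\exp(2i\theta)$, this is the projector onto direction $\theta$. For $|\zeta|<1$, the construction in Appendix A has a single step, and the direction of $\Pi$ has density $P_\zeta$. Therefore

$$\Phi(\Sigma_\zeta)\le\int_0^\pi N(u_\theta)P_\zeta(\theta)\,d\theta.\tag{11}$$

We have $aa^T=\frac{|a|^2}2I+T(a^2)$. So $\Sigma_\zeta-aa^T$ has eigenvalues $\frac12(1-|a|^2\pm|\zeta-a^2|)$, and the condition of Theorem 3 says exactly that $aa^T\preceq\Sigma_\zeta$.

If the condition holds, then Lemma 1(a), monotonicity and (11) give (6). Conversely, apply (6) to the source of Section 4.3 and compare the terms of order $\delta$ in (7). This gives $\langle a,v\rangle^2\le v^T\Sigma_\zeta v$ for every unit vector $v$. ∎

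### B.3 Separation from the Gaussian Process

Assume that $B\ne0$ and put $k=k_1+k_2$. The rows of $A$ lie in a $k$-dimensional subspace of $\mathbb R^d$. Replacing $e$ by its projection onto this subspace preserves $J(W)$ and the hypotheses, and it cannot decrease $J^*$. We may therefore assume that $d=k$.

Let $A_i,B_i$ be the row blocks belonging to $y^i$, and put $\Sigma_i=A_i^TA_i$. By Lemma 1(a), $N(y^i)=\Phi(\Sigma_i)$. The rows of $W$ are orthonormal, so

$$\operatorname{tr}\Sigma_i=k_i-\|B_i\|_F^2,\qquad R:=I-\Sigma_1-\Sigma_2\succeq0,\qquad \operatorname{tr}R=\|B\|_F^2.$$

Put $\lambda=\|B_1\|_F^2/\|B\|_F^2$ and $\Sigma=\Sigma_1+\lambda R$. Then $\operatorname{tr}\Sigma=k_1$ and $I-\Sigma=\Sigma_2+(1-\lambda)R$. We obtain

$$\begin{aligned}N(y^1)+N(y^2)+\Phi(\lambda R)+\Phi((1-\lambda)R)&\le\Phi(\Sigma)+\Phi(I-\Sigma)\\&\le E\big[\Phi(\Pi)+\Phi(I-\Pi)\big]\\&\le kh_G-J^*.\end{aligned}$$

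The three steps use the following facts.

1. Superadditivity holds by Lemma 1(b).
2. Theorem 1 supplies the same $\Pi$ for both terms.
3. The ranges of $\Pi$ and $I-\Pi$ are orthogonal and have dimensions $k_1$ and $k_2$. They therefore define an admissible matrix with $B=0$.

Since $N(y^1)+N(y^2)=kh_G-J(W)$, it follows that $J(W)\ge J^*$.

Under the additional assumptions, all terms are finite. At least one of $\lambda R$ and $(1-\lambda)R$ is nonzero, and its value under $\Phi$ is positive by Lemma 1(c). Hence $J(W)>J^*$. ∎
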